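# Which outputs of a three-state nonholonomic vehicle admit Lyapunov based set-point controllers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reach-and-avoid designs built on a virtual reference need a feedback law and a Lyapunov function that depend continuously on the set-point of the output. We study their existence for two-input vehicles whose configuration is a planar output and one angle, and whose input fields and their first bracket are linearly independent. Feedback laws are static and locally Lipschitz. For velocity inputs, a set-point is locally stabilizable if and only if the determinant of the decoupling matrix does not take both signs on the corresponding circle of configurations. A global family of controllers exists if and only if it does not take both signs on the configuration space. The obstruction comes from Bennequin's inequality and is missed by the known homotopical tests. For acceleration inputs, every set-point is locally stabilizable, and the global family exists whenever the dynamics are translation invariant.

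## 1. Introduction

Lanza and Braun (2024) solve reach-and-avoid problems by letting a virtual state guide an output of the plant around obstacles. Their Assumption 3 asks for feedback laws and Lyapunov functions, Lipschitz in the set-point, that stabilize the set of equilibria with a given output value. For a unicycle whose output is its position, this set is a circle. The obstruction of Brockett (1983) then does not apply, and their example meets the assumption by a velocity-level design followed by backstepping. We ask which other vehicles and outputs meet it, and whether starting at the velocity level loses anything.

Sufficient conditions are known when the decoupling matrix is invertible (Bloch et al., 1992) and in particular singular cases, such as the adaptive headway design of İşleyen et al. (2023). Necessary conditions for stabilizing sets are due to Mansouri (2007), Kvalheim and Koditschek (2022) and Kvalheim (2023); see Jongeneel et al. (2026) for a recent comparison. For the unicycle, they show that a stabilizable closed connected submanifold is a circle or a torus (Kvalheim, 2024), but they exclude no circle. Etnyre and Ghrist (1999) study the related question of which gradient flows are tangent to plane fields.

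We determine the stabilizable circles and the admissible outputs for velocity inputs (Theorem 3.2). The main tool is an index theorem for stabilizing feedback laws (Theorem 3.1). Its proof uses the rigidity of thin tubes around transverse curves, an idea that also underlies the non-squeezing result of Dimitroglou Rizell and Sullivan (2024). We then show that every circle can be locally stabilized through acceleration inputs (Theorem 4.1). Coron and Praly (1991) showed that adding an integrator can make a point stabilizable. Here the phenomenon occurs for circles and the ordinary unicycle.

Section 2 states the problem. Sections 3 and 4 treat velocity and acceleration inputs, respectively, and Section 5 gives examples.

**Notation.** Let $S^1=\mathbb R/2\pi\mathbb Z$. Smooth means $C^\infty$. For a vector field $X$, we write $XV$ for the derivative of a function $V$ along $X$, $e^X$ for the time-one map, and $\psi_*X$ for the push-forward by a diffeomorphism $\psi$. A feedback law *stabilizes* a compact set if it renders the set locally asymptotically stable. A function *changes sign* if it takes both a positive and a negative value.

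## 2. Problem formulation

Let $M=\mathbb R^2\times S^1$, with configuration $x=(z,\theta)$ and output $h(x)=z$. For $g=[g_1\ g_2]$ we consider velocity inputs,
$$\dot x=g(x)u, \tag{1}$$
and acceleration inputs,
$$\dot x=g(x)w,\qquad \dot w=u. \tag{2}$$

**Assumption 1.** The fields $g_1,g_2$ are smooth, and $g_1,g_2,[g_1,g_2]$ are linearly independent everywhere. ∘

Assumption 1 is in force throughout. Put $\omega(v)=\det(g_1,g_2,v)$. Then $\mathcal D=\ker\omega=\operatorname{span}(g_1,g_2)$ is a contact structure, that is, $d\omega$ is nondegenerate on $\mathcal D$. The determinant of the decoupling matrix is
$$\Delta(x)=\det\big(Dh\,g(x)\big)=\omega(\partial_\theta).$$
Let $K_\zeta=\{\zeta\}\times S^1$. The equilibrium states with output $\zeta$ form the set $A_\zeta=K_\zeta$ for (1) and the set $A_\zeta=K_\zeta\times\{0\}$ for (2).

**Definition 1.** System (1) or (2) is *governable* if there are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$, feedback laws $u_\zeta$ and $C^1$ functions $V_\zeta$, both locally Lipschitz jointly in the state and $\zeta\in\mathbb R^2$, such that everywhere
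$$\alpha_1(\operatorname{dist}(\cdot,A_\zeta))\le V_\zeta\le\alpha_2(\operatorname{dist}(\cdot,A_\zeta)),\qquad \dot V_\zeta\le-\alpha_3(V_\zeta).$$
Here $\dot V_\zeta$ is the derivative along the closed loop with $\zeta$ fixed. ◁

This is Assumption 3 of Lanza and Braun (2024), with all data periodic in $\theta$. Forward completeness is automatic, since the sublevel sets of $V_\zeta$ are compact.

**Problem 1.**

1. For which $\zeta$ can $K_\zeta$ be stabilized for (1)?
2. When is (1) governable?
3. Do the same restrictions apply to (2)?

**Remark 2.1.** Let $g_1,g_2$ satisfy Assumption 1 on an arbitrary three-manifold. That manifold is orientable, so every smoothly embedded circle $K$ has a tubular neighborhood $\mathbb R^2\times S^1$. Our local results therefore apply to $K$, with $\Delta$ replaced by $\det(g_1,g_2,K')$. ⋄

## 3. Control laws for velocity inputs

In Sections 3.1 and 3.2 we fix $\zeta$ and write $K=K_\zeta$.

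### 3.1 Normal form and local controller design

**Lemma 3.1.** Let $\omega$ be any smooth form with kernel $\mathcal D$, and let $f(\theta)$ be the value of $\omega(\partial_\theta)$ at $(\zeta,\theta)$. After multiplying $\omega$ by a positive function, there are coordinates $(s,y,t)\in S^1\times\mathbb R^2$ near $K$ such that
$$K=\{y=t=0\},\qquad \omega=dt+(f(s)+y)\,ds. \tag{3}$$

*Proof.* For $c\in\mathbb R^2$ put $\omega_c=e^{\langle c,z-\zeta\rangle}\omega$. On $K$,
$$d\omega_c(\partial_\theta,\cdot)=d\omega(\partial_\theta,\cdot)-f(\theta)\langle c,dz\rangle .$$
Where $f=0$, this covector is nonzero because $d\omega$ is nondegenerate on $\mathcal D$. Where $f\ne0$, it vanishes for exactly one $c$, which depends smoothly on $\theta$. Choose $c$ outside this null set and replace $\omega$ by $\omega_c$. The Reeb field $R$, defined by $\omega(R)=1$ and $d\omega(R,\cdot)=0$, is now nowhere tangent to $K$.

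Take a thin annulus that contains $K$ and is transverse to $R$. Flowing it along $R$ gives $\omega=dt+\beta$, where $d\beta$ is an area form on the annulus. Choose coordinates on the annulus with $d\beta=dy\wedge ds$, and with $y=0$, $s=\theta$ on $K$. The form $\beta-(f+y)ds$ is closed and vanishes on $TK$. It therefore equals $dF$ with $F|_K=0$. Replacing $t$ by $t+F$ gives (3). ∎

**Proposition 3.1.** If $\Delta$ does not change sign on $K$, then a smooth feedback law stabilizes $K$ for (1).

*Proof.* Apply Lemma 3.1 to $\pm\omega$, so that $f\ge0$, and put
$$V=t^2+(y-t^2)^2 .$$
The plane field $\mathcal D$ is spanned by $\partial_y$ and $\partial_s-(f+y)\partial_t$. If $\partial_yV=0$, then $y=t^2$, and the derivative of $V$ along the second field is $-2t(f+t^2)$. This vanishes only on $K$. Hence $u_i=-g_iV$ gives $\dot V<0$ on a punctured neighborhood of $K$. ∎

### 3.2 An index theorem for stabilizing feedback laws

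A feedback law $u$ that stabilizes $K$ has no zeros in a punctured neighborhood of $K$. Let $\deg u$ be its winding number along a small counterclockwise circle $\|z-\zeta\|=\varepsilon$ with $\theta$ fixed. This integer is independent of $\varepsilon$ and $\theta$.

We use four classical facts. Equip $\mathbb R^3$ with $\omega_0=d\tau+\rho^2d\varphi$ in cylindrical coordinates. Orient space by $\omega_0\wedge d\omega_0$ and $\ker\omega_0$ by $d\omega_0$. Let $\gamma$ be a knot and $X$ a nonvanishing section of $\ker\omega_0$ along $\gamma$, nowhere tangent to $\gamma$. We write $\operatorname{lk}(\gamma,X)$ for the linking number of $\gamma$ with its push-off along $X$. We write $\operatorname{wind}(\gamma,X)$ for the number of turns of $X$ relative to a global frame of $\ker\omega_0$.

**(F1)** (Bennequin, 1983; Geiges, 2008, Sec. 4.6.) If $\gamma$ is tangent to $\ker\omega_0$, then $\operatorname{lk}(\gamma,X)\le2\operatorname{genus}(\gamma)-1$. If $\omega_0(\gamma')>0$, then $\operatorname{lk}(\gamma,X)-\operatorname{wind}(\gamma,X)\le2\operatorname{genus}(\gamma)-1$. The left-hand sides are the Thurston–Bennequin number and the self-linking number.

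**(F2)** (Geiges, 2008, Sec. 2.5.) Near a point of a curve at which a contact form is positive on the tangent, there are coordinates in which the curve is the $\tau$-axis and the form is a positive multiple of $\omega_0$.

**(F3)** (Waldhausen, 1968, Sec. 3.) A closed surface in $T^2\times\mathbb R$ whose inclusion is a homotopy equivalence is isotopic to $T^2\times\{0\}$.

**(F4)** (Hector and Hirsch, 1981, Ch. I; Schwartzman, 1957.) A smooth nonvanishing vector field on $T^2$ is of one of two types.

- *Reeb type.* For some primitive homology class $e$, it has closed orbits in both classes $\pm e$ and a simple closed transversal in the class $e$.
- *Suspension type.* Its asymptotic cycles lie on one open ray. Every primitive class off the line spanned by this ray contains a simple closed transversal.

**Theorem 3.1.** Let a locally Lipschitz feedback law $u$ stabilize $K$ for (1). Then
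$$\deg u=\operatorname{sign}\Delta(x_0)\qquad\text{for every }x_0\in K\text{ with }\Delta(x_0)\ne0 .$$

*Proof.* Put $X=gu$.

*Step 1: a tube around $K$ embeds in $\mathbb R^3$.* Multiply $\omega$ by a nonvanishing function so that $f$ is positive at $x_0$ and has positive mean $\bar f$. In the coordinates (3), set
$$\varphi=s,\qquad\rho^2=\bar f+y,\qquad\tau=t+\int_0^s(f-\bar f).$$
This embeds an open tube $\mathcal T$ around $K$ in $\mathbb R^3$, with $\omega=\omega_0$. The image of $K$ is a graph over a round circle, so it is unknotted. Orient it by $s$.

Let $\lambda,\mu$ be the longitude and the meridian in $H_1(\mathcal T\setminus K)$, having linking numbers $0$ and $1$ with $K$. Then $\nu=\operatorname{wind}(\cdot,X)$ is a homomorphism $H_1(\mathcal T\setminus K)\to\mathbb Z$. We will prove
$$\nu(\mu)=1. \tag{4}$$

*Step 2: level sets.* Let $V$ be a smooth proper Lyapunov function on the basin of $K$ (Wilson, 1969; Fathi and Pageault, 2019), and put $T_c=\{V=c\}$ for small $c>0$. The gradient flow identifies all $T_c$ with one another and identifies $\{0<V\le c\}$ with $T_c\times(0,c]$.

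Choose a thinner tube $\mathcal T'$ and $c'<c$ such that
$$\{0<V\le c'\}\subset\mathcal T'\setminus K\subset\{0<V\le c\}\subset\mathcal T\setminus K .$$
Both compositions of two consecutive inclusions are homotopy equivalences, so each inclusion is one. By (F3), $T_c$ is isotopic in $\mathcal T\setminus K$ to the boundary of a tube.

A simple closed curve on $T_c$ of class $a\lambda+b\mu\neq0$ is therefore an $(a,b)$ torus knot. Its linking number with a push-off from the torus is $ab$. Since $XV<0$, the field $X$ provides such a push-off. For the same reason, $\mathcal D\cap TT_c$ is a line field. It is directed by a nonvanishing field $Y_c$ that depends smoothly on $c$.

*Step 3: twisting.* Use the coordinates of (F2) near $x_0$. Let $k(\tau)$ be smooth and increase from $0$ to $2\pi$ within a compact part of the chart. For $n\in\mathbb N$ define
$$\Phi_n(\rho,\varphi,\tau)=\Big(\frac{\rho}{\sqrt{1-nk'(\tau)\rho^2}},\ \varphi+nk(\tau),\ \tau\Big).$$
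Then $\Phi_n^*\omega_0=\omega_0/(1-nk'\rho^2)$. Extended by the identity, $\Phi_n$ embeds a sufficiently thin tube $\mathcal T_n$ into $\mathcal T$. It fixes $K$ and preserves $\mathcal D$ and its coorientation.

The map $\Phi_n$ sends $\lambda$ to $\lambda+n\mu$ and $\mu$ to $\mu$. Its differential rotates $\mathcal D$ by $n$ positive turns along $K$. Step 2 also applies to the level sets of $V\circ\Phi_n^{-1}$. Hence, if $\{V\le c\}\subset\mathcal T_n$ and $\gamma\subset T_c$ is a simple closed curve of class $a\lambda+b\mu\ne0$, then $\Phi_n\gamma$ is an $(a,b+na)$ torus knot with
$$\operatorname{lk}(\Phi_n\gamma,\Phi_{n*}X)=a(b+na),\qquad\operatorname{wind}(\Phi_n\gamma,\Phi_{n*}X)=\nu(\gamma)+na. \tag{5}$$

*Step 4: $Y_c$ is of suspension type for arbitrarily small $c$.* Otherwise $Y_c$ is of Reeb type, with class $e_c$, for all small $c$. A closed transversal of class $e_c$ remains transverse to $Y_{c'}$ for $c'$ near $c$. Its intersection numbers with the closed orbits of classes $e_{c'}$ and $-e_{c'}$ then cannot have opposite signs, so both vanish. Thus $e_{c'}=\pm e_c$.

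Consequently every $T_c$ carries a closed orbit $\gamma_c$ in one fixed primitive class $a\lambda+b\mu$ with $a\ge0$. These curves are tangent to $\mathcal D$.

If $a=0$, then $\gamma_c$ is an unknot with $\operatorname{lk}=0$, contradicting (F1). If $a>0$, choose $n$ with $b'=b+na>0$, and then choose $c$ small. The knot $\Phi_n\gamma_c$ has genus $(a-1)(b'-1)/2$. Now (5) and (F1) give $ab'\le ab'-a-b'$, again a contradiction.

*Step 5: proof of (4).* Fix $B\in\mathbb N$. Choose $n$ such that
$$2n+b+\nu(\lambda)+b\,\nu(\mu)\ge0\qquad\text{for all }|b|\le B. \tag{6}$$
Then choose $c$ such that $\{V\le c\}\subset\mathcal T_n$ and $Y_c$ is of suspension type.

For all integers $|b|\le B$, with at most one exception, the class $\lambda+b\mu$ contains a simple closed transversal $\gamma$ of $Y_c$. This curve is transverse to $\mathcal D$. Let $\sigma=\pm1$ be the sign of $\omega(\gamma')$. Since $\Phi_n\gamma$ is an unknot, (5) and (F1) give
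$$(b+n)-\sigma\big(\nu(\lambda)+b\,\nu(\mu)+n\big)\le-1 .$$
By (6), $\sigma=-1$ is impossible. Hence $b\,(1-\nu(\mu))\le\nu(\lambda)-1$. As $B$ is arbitrary and $\nu$ does not depend on $B$, (4) follows.

Near $x_0$, the map $Dh$ is an isomorphism from $\mathcal D$ to $\mathbb R^2$. By (F2), $\mu$ runs positively with respect to the orientation of $\mathcal D$. So (4) says that $Dh\,X=(Dh\,g)u$ has winding number one along a small counterclockwise circle around $\zeta$. This winding number equals $\operatorname{sign}\Delta(x_0)\cdot\deg u$. ∎

### 3.3 Controller design for all set-points

We can now answer items 1 and 2 of Problem 1.

**Theorem 3.2.** Consider (1) under Assumption 1.

(i) A locally Lipschitz feedback law stabilizing $K_\zeta$ exists if and only if $\Delta$ does not change sign on $K_\zeta$.

(ii) The system is governable if and only if $\Delta$ does not change sign on $M$.

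In both cases the feedback laws and Lyapunov functions can be chosen smooth.

*Proof.* Item (i) follows from Proposition 3.1 and Theorem 3.1.

*Necessity in (ii).* The feedback law $u_\zeta$ has no zeros off $K_\zeta$. Its degree can thus be computed on the circle $\|z-\zeta\|=1$, $\theta=0$, and by continuity it is independent of $\zeta$. By Theorem 3.1, it equals the sign of every nonzero value of $\Delta$.

*Sufficiency in (ii).* Exchanging $g_1$ and $g_2$ if necessary, assume $\Delta\ge0$. We tilt the circles $K_z$ by an amount that vanishes at the set-point, which generalizes the adaptive headway of İşleyen et al. (2023).

Let $\Psi_\varepsilon$ be the local flow of $Z=\sum_i d\omega(g_i,\partial_\theta)\,g_i$. Since $\omega(Z)=0$,
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\omega(\partial_\theta\Psi_\varepsilon)=d\omega(Z,\partial_\theta)=\sum_i d\omega(g_i,\partial_\theta)^2 .$$
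This is positive wherever $\Delta=0$. By compactness of $S^1$, there is a positive continuous function $\varepsilon_0(z)$ such that $\omega(\partial_\theta\Psi_\varepsilon(z,\theta))>0$ for $0<\varepsilon\le\varepsilon_0(z)$. Put
$$\phi_\zeta(x)=\Psi_{\varepsilon(z,\zeta)}(x),\qquad \varepsilon(z,\zeta)=\varepsilon_1(z)\frac{\|z-\zeta\|^2}{1+\|z-\zeta\|^2}.$$
Choose the smooth function $0<\varepsilon_1\le\varepsilon_0$ so small, together with its gradient, that $\|D\phi_\zeta-I\|\le\frac12$ for all $x$ and $\zeta$. A locally finite sum of bump functions with small coefficients achieves this.

Then $\phi_\zeta$ is a diffeomorphism that fixes $K_\zeta$ pointwise. The function $V_\zeta=\|h\circ\phi_\zeta^{-1}-\zeta\|^2$ is jointly smooth and satisfies
$$\tfrac49\|z-\zeta\|^2\le V_\zeta(x)\le4\|z-\zeta\|^2 .$$
Off $K_\zeta$, the covector $dV_\zeta$ is nonzero and annihilates $\partial_\theta\phi_\zeta$. This vector is transverse to $\mathcal D$, because $\varepsilon$ does not depend on $\theta$. Therefore $q=(g_1V_\zeta)^2+(g_2V_\zeta)^2$ is positive off $K_\zeta$.

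For $v\in(0,1]$, let $m(v)$ be the minimum of $q$ on the compact set $\{\|\zeta\|\le1/v,\ v\le V_\zeta\le1\}$. The function $m$ is positive and nondecreasing, so some $\alpha_3\in\mathcal K_\infty$ satisfies $\alpha_3\le m$ on $(0,1]$. Then $\alpha_3(V_\zeta)\le q$ on a neighborhood of $\{z=\zeta\}$. Hence there is a smooth $k(x,\zeta)>0$ with $kq\ge\alpha_3(V_\zeta)$ everywhere. The feedback law $u_{\zeta,i}=-k\,g_iV_\zeta$ satisfies Definition 1. ∎

**Remark 3.1.** Let $r=\|z-\zeta\|$. Since $M\simeq S^1$ and $\pi_1(S^2)=0$, the field $g_1$ is homotopic to $\partial_\theta$ through nonvanishing fields. On $M\setminus K_\zeta$, linear interpolation continues this homotopy to $-\partial_r$. The homotopical and homological conditions of Kvalheim (2023) thus hold regardless of $\Delta$. ⋄

## 4. Control laws for acceleration inputs

Fix $K=K_\zeta$ and $r=\|z-\zeta\|$. The idea is to use the speed $\|w\|$ as a controller state while the direction of $w$ steers the vehicle.

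### 4.1 Controller design with an auxiliary state

Let $N=(M\setminus K)\times\mathbb R$, with coordinates $(x,\eta)$. A smooth field $X$ on $N$ is *admissible* if
$$X=g(x)a+b\,\partial_\eta\qquad\text{with }a:N\to\mathbb R^2\setminus\{0\}.$$
A *flow box* of $X$ is an open set $\Omega\cong(-\varepsilon,\varepsilon)\times S$, with $S\subset\mathbb R^3$ open and coordinates $(t,y)$, in which $X$ is a positive multiple of $\partial_t$.

The next lemma uses an approximate form of the generation theorem of Agrachev and Caponigro (2009).

**Lemma 4.1.** Let $X$ be admissible with flow box $\Omega$. Let $X'$ be smooth, equal to $X$ outside a compact subset of $\Omega$, and satisfy $X't>0$. Then there are a field $X''$, arbitrarily uniformly close to $X'$, and a diffeomorphism $\psi$ such that $\psi_*X''$ is admissible. Both $X''-X$ and $\psi$ have compact support in $\Omega$.

*Proof. Step 1: a bracket generating cross-section.* Approximate $t$ in $C^1$, on a large compact subset of $\Omega$, by a polynomial in $z,\cos\theta,\sin\theta,\eta$. Add a small multiple of a higher power of $\eta$. The zero set of the result is a $C^1$-small graph $t=t_0(y)$ that has contact of finite order with every $\eta$-line.

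Replace $t$ by $t-t_0(y)$ and shrink $\Omega$ slightly. The hypotheses persist. With $J=\partial_\eta t$, at each point of $\{t=0\}$ some $\partial_\eta^jJ$, $j\ge0$, is now nonzero.

Let $X^\perp=g\,a^\perp$, where $a^\perp$ is $a$ rotated by $\pi/2$. Pull $\omega$ back to $N$. The fields
$$Y_1=\partial_\eta-J\partial_t,\qquad Y_2=X^\perp-(X^\perp t)\,\partial_t$$
span $\ker\omega\cap\ker dt$. Put $f_j=\omega(\operatorname{ad}_{Y_1}^{j+1}Y_2)$. Then $f_0=-d\omega(Y_1,Y_2)=cJ$, where $c=d\omega(\partial_t,X^\perp)\ne0$.

Expand the brackets in a frame of $\ker dt$ that contains $Y_1$ and $Y_2$. This gives $f_{j+1}=Y_1f_j$ modulo multiples of $f_j$ and $J$. By induction,
$$f_j=c\,\partial_\eta^jJ\quad\text{modulo the ideal generated by }J,\dots,\partial_\eta^{j-1}J .$$
So some $f_j$ is nonzero at each point of $\{t=0\}\cong S$. Hence the iterated brackets of $A=Y_2$ and $B=Y_1+Y_2$ span $TS$.

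*Step 2: transition maps.* Write $X'=(X't)(\partial_t+Z')$, where $Z'$ is a time-dependent field on $S$. It has compact support in $(-\varepsilon,\varepsilon)\times S'$ for some open $S'\Subset S$. Let $H'$ be its transition map from $t=-\varepsilon$ to $t=\varepsilon$.

Let $\mathcal G$ be the $C^1$-closure of the group generated by $e^{\chi A}$ and $e^{\chi B}$, with $\chi\in C_c^\infty(S')$ and $A,B$ evaluated at $t=0$. By the product formulas for sums and commutators of flows, the fields with compact support in $S'$ whose flows lie in $\mathcal G$ form a Lie algebra.

The identity $\chi[Y,Z]=[\chi Y,Z]+(Z\chi)Y$, with $Z$ cut off away from the support of $\chi$, shows inductively that this algebra contains all compactly supported multiples of iterated brackets of $A$ and $B$. By Step 1 it contains every field with compact support in $S'$. Approximating $Z'$ by fields that are piecewise constant in time gives $H'\in\mathcal G$.

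*Step 3: realization.* Approximate $H'$ by $e^{\chi_lZ_l}\circ\dots\circ e^{\chi_1Z_1}$ with $Z_j\in\{A,B\}$. Take $\beta\in C_c^\infty(0,1)$ with integral one and put
$$Z(t,y)=\sum_{j=1}^l\delta^{-1}\beta(t/\delta-j)\,\chi_j(y)\,Z_j(t,y).$$
As $\delta\to0$, the transition map $H$ of $Z$ tends to this product in $C^1$.

At each point, $Z=c'Z_j$ for a single $j$ and some scalar $c'$. The $M$-component of $\partial_t+Z$ is thus a combination of $ga$ and $ga^\perp$ in which $ga^\perp$ has coefficient $c'$. For $c'=0$ it is a positive multiple of $ga$. Hence $\partial_t+Z$ is admissible.

The map $H\circ H'^{-1}$ is arbitrarily $C^1$-close to the identity. Traverse the straight-line isotopy to it during a fixed time interval after the support of $Z'$. This changes $Z'$ by a uniformly small amount into a field $Z''$ with transition map $H$.

Let $P_t$ and $P''_t$ be the flows of $Z$ and $Z''$ from time $-\varepsilon$. The diffeomorphism $\psi(t,y)=(t,P_t(P''_t)^{-1}y)$ has compact support and maps $\partial_t+Z''$ to $\partial_t+Z$. Take $X''=(X't)(\partial_t+Z'')$. ∎

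**Lemma 4.2.** Let $X_s$, $s\in[0,1]$, be a smooth homotopy of nonvanishing fields on $N$ that is constant outside a compact subset $C$ of an open set $O$. Suppose that $\phi_*X_0$ is admissible for a diffeomorphism $\phi$. Then $(\phi\circ\psi)_*\tilde X$ is admissible for some diffeomorphism $\psi$ and some field $\tilde X$ arbitrarily uniformly close to $X_1$. Both $\psi$ and $\tilde X-X_1$ have compact support in $O$.

*Proof.* There is $\varrho>0$ with the following property. If $p\in C$ and two fields $X,X'$ are $\varrho$-close to some $X_s$, then $X$ has a flow box in $O$ that contains the ball $B_\varrho(p)$ and on which $X't>0$. To see this, take $t=\langle X_s(p),\cdot-p\rangle$. By compactness, both fields are nearly equal to $X_s(p)$ on a ball of uniform radius around $p$. Flow a disc in $\{t=0\}$ along $X/(Xt)$ within this ball.

Take bump functions $\chi_1,\dots,\chi_m\ge0$ supported in such balls $B_\varrho(p)$, with sum at most one everywhere and equal to one on $C$. The fields
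$$X_{(j+\chi_1+\dots+\chi_i)/l},\qquad 0\le j<l,\quad 0\le i\le m,$$
lead from $X_0$ to $X_1$. For large $l$, consecutive fields differ only in one ball and are $\varrho/2$-close to $X_{j/l}$.

Apply Lemma 4.1 to each consecutive pair, after adding the error accumulated so far to both fields and pushing forward by the current diffeomorphism. There are finitely many steps, so the total error can be kept below $\varrho/2$ and below any given tolerance. ∎

### 4.2 Lyapunov based feedback law

We now store $\eta$ in the length of a velocity vector $y\in\mathbb R^2$.

**Lemma 4.3.** There is a smooth function $U(x,y)$ on $(M\setminus K)\times\mathbb R^2$ such that

(a) $\nabla_yU=0$ implies $D_xU\,g(x)y<0$;

(b) $U-\log r$ is bounded on $\{\|y\|\le9\}$;

(c) $\langle y,\nabla_yU\rangle>0$ for $\|y\|\ge8$.

*Proof.* Let $Y_s$ be a smooth homotopy of nonvanishing fields from $g_1$ to $-\partial_r$ on $M\setminus K$ (Remark 3.1). Choose a smooth $\delta(x)>0$ with $\delta\,|Y_s\log r|<1$ for all $s$. Let $\beta(\eta)\in[0,1]$ be smooth, equal to one for $|\eta|\le1$ and to zero for $|\eta|\ge2$. Put
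$$X_s=\delta\,Y_{s\beta(\eta)}-\eta\,\partial_\eta,\qquad W_0=\log r+\eta^2 .$$
The fields $X_s$ do not vanish, $X_0$ is admissible, and $X_1W_0<0$.

Let $O_j=\{|\log r-j|<1,\ |\eta|<3\}$ for $j\in\mathbb Z$. Let $\sigma\in[0,1]$ be a smooth function of $\log r$ that equals one near the even integers and zero near the odd integers. Apply Lemma 4.2 to $X_{s\sigma}$ in each of the disjoint sets $O_j$ with $j$ even. Then apply it to $X_{\sigma+s(1-\sigma)}$, with the first error added, in each $O_j$ with $j$ odd. The sets $O_j$ are relatively compact. We can therefore choose the tolerances so that no zeros arise and the final field $\tilde X$ satisfies $\tilde XW_0<0$.

We obtain a diffeomorphism $\phi$, an admissible field $X=\phi_*\tilde X=ga+b\,\partial_\eta$, and a function $W=W_0\circ\phi^{-1}$ with $XW<0$. The difference $E=W-W_0$ is bounded, since $\phi$ changes $\log r$ by at most $4$ and is the identity for $|\eta|\ge3$. For $|\eta|\ge3$ we have $E=0$ and $a=(\delta,0)$.

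Take $\chi\in C_c^\infty(-1,1)$ equal to one near zero, and set
$$U_0(x,y)=\log r+(y_1-4)^2+\chi(y_2)\,E(x,y_1-4)+Ly_2^2 .$$
For a large constant $L\ge1$, the derivative $\partial_{y_2}U_0$ vanishes only at $y_2=0$. So $\nabla_yU_0=0$ implies $y_2=0$, $1<y_1<7$ and $\partial_\eta W(x,y_1-4)=0$. At such a point, $D_xU_0\,ga=XW<0$.

Let $\Gamma_x$ rotate each $y$ by the argument of $a(x,\|y\|-4)$. This is a diffeomorphism of $\mathbb R^2$, smooth in $x$, and it is the identity unless $1<\|y\|<7$. Put $U(x,y)=U_0(x,\Gamma_x^{-1}y)$.

Where $\nabla_yU=0$, we have $D_xU=D_xU_0$, and $y$ is a positive multiple of the corresponding $a$. This gives (a). Property (b) holds because $E$ is bounded. For $\|y\|\ge8$ we have $U=\log r+(y_1-4)^2+Ly_2^2$, which gives (c). ∎

The following result answers item 3 of Problem 1.

**Theorem 4.1.** Consider (2) under Assumption 1, with no condition on $\Delta$.

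(i) For every $\zeta$, a Lipschitz feedback law stabilizes $K_\zeta\times\{0\}$. If $g$ is bounded, it does so globally.

(ii) If $g$ does not depend on $z$, then (2) is governable.

*Proof.* (i) By Lemma 4.3(a) and compactness, there is a smooth $k(x)>0$ on $M\setminus K$ with
$$D_xU\,gy-k\|\nabla_yU\|^2<0\qquad\text{for }\|y\|\le9. \tag{7}$$
Let $\sigma_1,\sigma_2$ be smooth functions of $\|y\|$ that decrease from one to zero on $[8,9]$ and on $[9,10]$, respectively. For a smooth $\kappa>0$ on $M\setminus K$ put
$$P(x,y)=\sigma_1y+\sigma_2\big[(D\kappa\,gy)\,y-\kappa k\nabla_yU\big].$$
Choose $\kappa$ as a locally finite sum of bump functions with small coefficients, so that

- $\kappa\le\min(r,1)$ and $\|D\kappa\|\le1$;
- both terms in the square bracket, and their first derivatives, are bounded by one for $\|y\|\le10$.

Define
$$u(x,w)=-w+\kappa(x)\,P\big(x,w/\kappa(x)\big),$$
with $u=-w$ for $x\in K$. The function $P$ vanishes for $\|y\|\ge10$ and is bounded together with its first derivatives. Hence $u$ is continuous and has bounded derivatives off $K\times\mathbb R^2$. It is therefore Lipschitz.

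Let $\mathcal I=\{x\notin K,\ \|w\|\le9\kappa(x)\}$. On $\mathcal I$, with $y=w/\kappa$, the closed loop reads
$$\dot x=\kappa\,gy,\qquad\dot y=-(1-\sigma_1)y-\kappa k\nabla_yU .$$
At $\|y\|=9$ the norm $\|y\|$ decreases. The equilibria $K\times\{0\}$ cannot be reached in finite time. So $\mathcal I$ is forward invariant.

By (7) and Lemma 4.3(c), $\dot U<0$ on $\mathcal I$. By Lemma 4.3(b), solutions in $\mathcal I$ satisfy $r(t)\le C\,r(0)$ with a fixed constant $C$. Moreover $U\to-\infty$, since otherwise the solution would stay in a compact subset of $\mathcal I$, where $\dot U$ is bounded away from zero. Thus $r\to0$ and $\|w\|\le9r\to0$.

Outside $\mathcal I$ we have $\|u+w\|\le2\kappa\le\|w\|/2$. While a solution stays there, $\|w(t)\|\le e^{-t/2}\|w(0)\|$, and $x$ moves by at most $2\|w(0)\|\sup\|g\|$. For the local statement, the supremum may be taken over a compact neighborhood of $K$. If the solution never enters $\mathcal I$, then $\kappa(x)\le\|w\|/9\to0$ with $x$ bounded, so $x\to K$. Together these estimates give stability and attractivity.

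(ii) Now $g$ is bounded. Apply (i) with $\zeta=0$. The converse theorem (Wilson, 1969; Fathi and Pageault, 2019) gives a smooth proper Lyapunov function $V$, and properness gives $\alpha_1$ and $\alpha_2$. Compose $V$ with a smooth $\mathcal K_\infty$-function whose derivative is positive and grows fast enough. Then $-\dot V$ is also proper, which gives $\alpha_3$. Translating $V$ and $u$ by $\zeta$ completes the proof. ∎

## 5. Illustrations

Consider the unicycle $\dot p=u_1e(\theta)$, $\dot\theta=u_2$, with $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$.

**Backstepping can fail.** For the output $z=p+(a\cos\theta,\,b\sin\theta)$ we find
$$\Delta=a\sin^2\theta+b\cos^2\theta .$$
With velocity inputs, the system is governable exactly when $ab\ge0$. The output of Lanza and Braun (2024) is the boundary case $a=b=0$. If $ab<0$, however small $a$ and $b$ are, no set-point can be stabilized even locally, so backstepping has no starting point. With acceleration inputs, the system is governable for all $a$ and $b$.

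**Stabilizing every set-point is not enough.** Let $l$ be smooth with $\sup\|\nabla l\|<1$, and consider
$$\dot z=u_1e+u_2\,l(z)\,e^\perp,\qquad\dot\theta=u_2 .$$
The change of coordinates $p=z-l(z)e(\theta)$ and an invertible change of inputs turn this system into the unicycle. So $z$ is a look-ahead point at distance $l(z)$, and $\Delta=l(z)$.

In the new coordinates, $K_\zeta=\{p+l(\zeta)e(\theta)=\zeta\}$. By the first example with $a=b=l(\zeta)$, every $K_\zeta$ is globally stabilizable by smooth feedback. Nevertheless, if $l$ changes sign, Theorem 3.2(ii) shows that the system is not governable.

**Taking position on a perimeter.** Suppose that the unicycle must approach a smooth simple closed curve $p(s)$ with a prescribed smooth heading $\theta(s)$. By Remark 2.1, this set of poses can be stabilized through velocity inputs exactly when $\langle e^\perp(\theta(s)),p'(s)\rangle$ does not change sign. A constant heading never qualifies. Facing a beacon located off the curve qualifies exactly when the bearing of the beacon is monotone along the curve. Through acceleration inputs, each of these sets can be stabilized at rest.

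## 6. Conclusions and outlook

For three-state vehicles with velocity inputs that satisfy Assumption 1, the sign of one determinant decides whether the set-point controllers required by Lanza and Braun (2024) exist. For translation invariant vehicles, acceleration inputs remove this restriction.

The feedback law of Theorem 4.1 is not explicit and is only shown to be Lipschitz. We do not know whether it can be chosen smooth. We have also not decided when (2) is governable without translation invariance.
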